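# Variance Adaptation Without the Oracle: The Noise in Other Coordinates Costs One Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Idealized SVAG, introduced by Balles and Hennig, shrinks each coordinate of a stochastic gradient according to its exact relative variance. What is that exact knowledge worth? We observe that, on smooth non-convex problems, it lets *every set of coordinates* converge as if all other coordinates were noise-free. We then show that a method which sees only stochastic gradients can do the same, for all sets at once, if the variance of each set is multiplied by the logarithm of its inverse share of the total variance. This factor is necessary for all randomized methods, even under i.i.d. Gaussian noise. As a consequence, the cost of making the gradient small in $\ell_p$ has a transition at $p=4$. It scales with the dimension as $d^{4/p-1}$ below that point and as $\log d$ above it.

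## 1 Introduction

Consider a possibly non-convex objective $f:\mathbb R^d\to\mathbb R$ with $L$-Lipschitz gradient and $f(\theta_0)-\inf f\le\Delta$. A method may make $N$ queries. A query at $\theta$ returns a fresh stochastic gradient $g(\theta)$, and nothing else, where

$$
\mathbf E[g(\theta)]=\nabla f(\theta),\qquad \mathbf{var}[g(\theta)_i]\le\sigma_i^2(\theta),\qquad \sum_{i=1}^d\sigma_i^2(\theta)\le\sigma^2 .
$$

The coordinates of the noise may be dependent. Put $\delta:=L\Delta/N$. Tuned SGD finds a point $\hat\theta$ with

$$
\mathbf E\|\nabla f(\hat\theta)\|^2\lesssim\delta+\sigma\sqrt\delta \tag{1}
$$

(Ghadimi & Lan, 2013), and this is optimal (Arjevani et al., 2023). The bound treats the gradient as a whole. A layer that carries a millionth of the noise receives the same guarantee as the entire network.

*Notation:* $\|\cdot\|$ is the Euclidean norm and $\odot$ the element-wise product. For a set $A$ of coordinates, $\nabla_Af$ is the corresponding part of the gradient and $\sigma_A^2:=\sum_{i\in A}\sigma_i^2$, evaluated at the same point. The symbols $c$, $C$, $\lesssim$ and $O(\cdot)$ refer to universal constants.

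### 1.1 A Second Look at Idealized SVAG

Balles & Hennig (2018) split ADAM into a sign and a variance adaptation. Applying the latter to SGD gives SVAG, whose idealized form is

$$
\theta_{t+1}=\theta_t-\frac1L\,\gamma_t\odot g(\theta_t),\qquad \gamma_{t,i}=\frac{\nabla_if(\theta_t)^2}{\nabla_if(\theta_t)^2+\sigma_i^2(\theta_t)},
$$

with $0/0:=0$. They show (their §B.4) that a step from $\theta$ lowers $f$ in expectation by at least $\Psi(\theta)/2L$, where

$$
\Psi:=\sum_{i=1}^d\frac{(\nabla_if)^4}{(\nabla_if)^2+\sigma_i^2}.
$$

Their convergence proof then merges all coordinates by Jensen's inequality and recovers the rate of SGD.

Let us merge only the coordinates in $A$. Cauchy–Schwarz gives $\|\nabla_Af\|^4\le\Psi\cdot(\|\nabla_Af\|^2+\sigma_A^2)$, and hence $\|\nabla_Af\|^2\le\Psi+\sigma_A\sqrt\Psi$. If $\hat\theta$ is drawn uniformly from $\theta_0,\dots,\theta_{N-1}$, then $\mathbf E\Psi(\hat\theta)\le2\delta$. By Markov's inequality, with probability at least $0.9$,

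$$
\|\nabla_Af(\hat\theta)\|^2\lesssim\delta+\sigma_A\sqrt\delta\qquad\text{for all }A\subseteq\{1,\dots,d\}. \tag{2}
$$

This is (1) for each of the $2^d$ sets, with the noise outside the set deleted. No separability of $f$ is assumed.

However, the factors $\gamma_t$ come from an oracle that knows which coordinates carry signal. **How much of (2) can be achieved from stochastic gradients alone?**

### 1.2 Overview

The answer is given by the last row of the following table.

| Method | Noise term in the bound on $\Vert\nabla_Af\Vert^2$ |
|---|---|
| SGD, from (1) | $\sigma\sqrt\delta$ |
| Idealized SVAG | $\sigma_A\sqrt\delta$ |
| Best possible from stochastic gradients | $\sigma_A\sqrt{\delta\log(e\sigma^2/\sigma_A^2)}$ |

Section 2 shows that SGD and its rotation-equivariant relatives cannot approach (2). Section 3 gives a method that attains the last row, and Section 4 shows that no method improves on it. Section 5 derives the consequences for $\ell_p$ norms. All proofs are in the supplementary material.

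### 1.3 Related Work

Analyses under coordinate-wise noise bounds exist for sign descent (Bernstein et al., 2018) and ADAGRAD (Jiang et al., 2024). They assume coordinate-wise smoothness and bound the $\ell_1$ norm of the gradient in terms of $\sum_i\sigma_i$. We assume only Euclidean smoothness and ask for a separate rate on each set. We are not aware of an earlier guarantee of this kind.

Our question has a classical counterpart in estimation. The factors $\gamma_i$ are those of ideal diagonal shrinkage, which thresholding matches up to a logarithm (Donoho & Johnstone, 1994; Abramovich et al., 2006). We borrow that idea. Our method also uses quantiles of mini-batch means (Nemirovsky & Yudin, 1983), masking by sign agreement (Parascandolo et al., 2021), and batches that grow until a test is passed (Byrd et al., 2012). In optimization the estimated vector moves, and different sets need different batch sizes. One run has to serve all of them without a further logarithmic loss.

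Our lower bound hides a chain of random directions, as in Carmon et al. (2020) and Arjevani et al. (2023). Chains of dense sign vectors that must be learned gradually appear in finite-sum lower bounds; see Zhou (2026, App. D) and the work of Peng et al. used there. These constructions concern the Euclidean norm. We need a function that keeps a *few* gradient coordinates large, even when the method moves far in all the others.

## 2 Why Element-Wise?

One might suspect that SGD satisfies something like (2) and that (1) is just a loose analysis. The simplest stochastic quadratic problem rules this out.

**Model Problem.** Let $f_u(\theta)=\frac12\|\theta-u\|^2$ with $\|u\|=1$, let $\theta_0=0$, and let $g(\theta)\sim\mathcal N(\nabla f_u(\theta),I)$.

Call a method *rotation-equivariant* if, for each orthogonal $O$, its output on $f_{Ou}$ is distributed as $O$ times its output on $f_u$. This covers SGD with any step sizes, batch sizes, momentum, averaging or norm clipping. A symmetry argument in the spirit of Ng (2004) gives the following.

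**Proposition 1.** *For $u=e_1$, $N\ge1$ and $\varrho>0$, the output of a rotation-equivariant method satisfies*

$$
\mathbf P\big[\,|\nabla_1f_u(\hat\theta)|\le\tfrac12\ \text{ and }\ \|\nabla f_u(\hat\theta)\|\le\varrho\,\big]\le\frac{10N(\varrho+1)^2}{d}.
$$

(Proof in §A.1)

For $C\log d\le N\le cd$, the guarantee (2), even with an extra logarithm, requires this event to be likely with $\varrho^2$ of order $\sqrt{d/N}$. Proposition 1 bounds its probability by $O(\sqrt{N/d})$. A method that comes close to (2) must therefore make use of the coordinate system.

## 3 Variance Adaptation from Samples

Practical SVAG plugs an empirical mean and variance into $\gamma_i$. The resulting factor is scale-invariant. On coordinates that contain only Gaussian noise, it therefore lets through a fixed fraction of that noise. We will use factors that are exactly zero on almost all such coordinates.

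**Assumption 1.** One of the following holds.

- (a) The bounds $\sigma_i(\theta)$ are known to the method.
- (b) Each $g(\theta)_i$ is symmetric about its mean.

Case (a) needs no moments beyond the second. Case (b) includes Gaussian noise with unknown, position-dependent covariance.

### 3.1 Estimating the Update

For integers $b\ge1$ and $q\ge7$, a *test* at $\theta$ draws $10q$ independent mini-batch gradients of size $b$. Let $Y_i^-$ and $Y_i^+$ be the $q$-th smallest and $q$-th largest of their $i$-th coordinates. Put $\lambda_i=24\sigma_i(\theta)/\sqrt b$ in case (a) and $\lambda_i=0$ in case (b). The test returns

$$
h_i:=\text{the point of }[Y_i^--\lambda_i,\ Y_i^++\lambda_i]\text{ closest to }0. \tag{3}
$$

Thus $h$ is the element-wise median, multiplied by factors in $[0,1]$. In case (b), a coordinate moves only if more than 90% of the mini-batches agree on its sign.

**Lemma 1.** *There is a random vector $r$ with $\mathbf E\|r\|^2\le2^{12}\,16^{-q}\sigma^2/b$ such that, for all $A$,*

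$$
f(\theta-h/L)\le f(\theta)-\frac1L\Big(\frac{\|h\|^2}4-\|r\|^2\Big), \tag{4}
$$

$$
\|\nabla_Af(\theta)\|\le\|h\|+\|r\|+\frac{48\sigma_A}{\sqrt b}. \tag{5}
$$

(Proof in §A.2)

A large $h$ yields descent, and a small $h$ certifies every set at once. The total noise enters only through $r$, where it is damped exponentially in $q$.

### 3.2 Choosing the Batch Size

Let $S:=48\delta$, and let $B$ be the smallest of $1,2,4,\dots$ with $SB^2\ge\sigma^2$. For $b=1,2,4,\dots,B$, define

$$
q_b:=7+\log_2(B/b),\qquad n_b:=10q_bb,\qquad w_b:=n_1+n_2+n_4+\dots+n_b .
$$

A test with parameters $(b,q_b)$ costs $n_b$ queries. Call $b$ *admissible* if $w_b\le N/4$. The method takes the first step whose size justifies the queries spent on it.

> **Algorithm 1: Thresholded SVAG**
>
> **Input:** $\theta_0,L,\Delta,\sigma,N$.
>
> 1. If no $b$ is admissible, return $\theta_0$. Otherwise let $W=w_b$ for the largest admissible $b$, and set $\theta\gets\theta_0$.
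> 2. While at least $W$ queries remain, perform a *sweep*:
>    - For the admissible $b$ in increasing order, compute $h$ from a fresh test with parameters $(b,q_b)$. If $\|h\|^2\ge Sn_b$, set $\theta\gets\theta-h/L$ and end the sweep.
>    - If the sweep made no step, append $\theta$ to a list.
> 3. Return a uniformly random entry of the list, or $\theta_0$ if it is empty.

**Theorem 1.** *Under Assumption 1, with probability at least $0.9$, the output of Algorithm 1 satisfies, simultaneously for all $A\subseteq\{1,\dots,d\}$,*

$$
\|\nabla_Af(\hat\theta)\|^2\lesssim\delta\,\ell_A+\sigma_A\sqrt{\delta\,\ell_A},\qquad \ell_A:=\log_2\Big(2+\frac{\sigma^2}{\sigma_A^2+\delta}\Big). \tag{6}
$$

(Proof in §A.3)

Each set obtains from $N$ samples what idealized SVAG guarantees after $N/\ell_A$ steps. We have $\ell_A\lesssim\log(e\sigma^2/\sigma_A^2)$, however large $d$ and $N$ are. The second term in (6) dominates as soon as $\sigma_A^2\ge\delta\ell_A$.

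## 4 The Logarithm Is Necessary

Locating a few signal coordinates among many costs a logarithm. An optimizer, however, follows a slowly changing gradient for many steps, and might hope to pay only once. We show that it has to pay throughout.

Let $\mathcal U$ be the set of vectors with exactly $k$ non-zero entries, each equal to $\pm k^{-1/2}$. Define the norm

$$
|v|_k:=\max_{u\in\mathcal U}\langle u,v\rangle\ \le\ \max_{|A|=k}\|v_A\| .
$$

It equals $k^{-1/2}$ times the sum of the $k$ largest magnitudes in $v$.

**Theorem 2.** *Let $1\le k\le d$, $\nu>0$ and $\varepsilon^2:=\nu\sqrt{\delta k\log(ed/k)}$. Assume*

$$
\varepsilon^2\le L\Delta,\qquad d\ge C\Big(\frac{L\Delta+\nu^2}{\varepsilon^2}\Big)^6. \tag{7}
$$

*For every randomized method making at most $N$ queries, there is an $f$ with $L$-Lipschitz gradient and $f(0)-\inf f\le\Delta$ such that, when $g(\theta)\sim\mathcal N(\nabla f(\theta),\nu^2I)$,*

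$$
\mathbf P\big[\,|\nabla f(\hat\theta)|_k\ge c\,\varepsilon\,\big]\ge\tfrac34 .
$$

(Proof in §A.4 and §A.5)

Sets of size $k$ have $\sigma_A^2=k\nu^2$, while $\sigma^2=d\nu^2$. Hence

$$
\varepsilon^2=\sigma_A\sqrt{\delta\log(e\sigma^2/\sigma_A^2)} .
$$

The first condition in (7) cannot be dropped, since the starting point has $\|\nabla f\|^2\le2L\Delta$. The second always becomes true if $k$ and $d$ grow with $\sigma_A$ and $\sigma$ held fixed. So the noise term in (6) is optimal for every share $k/d$ of the variance. Comparing with (2), **the exact factors are worth a factor of order $\log(e\sigma^2/\sigma_A^2)$ in the number of samples.**

The hard function has a valley along the partial sums $p_j=u_1+\dots+u_j$ of random vectors in $\mathcal U$. The pull in direction $u_{j+1}$ is switched on only near $p_j$, in the sense of $|\cdot|_k$. Getting there requires learning much of $u_j$, which takes order $k\log(ed/k)$ bits. The main difficulty is to switch the pull off elsewhere without creating stationary points. A maximization over monotone sequences achieves this.

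## 5 Connection to $\ell_p$-Stationarity

If all variances equal $\nu^2$ and noise dominates, then $\Psi\approx\|\nabla f\|_4^4/\nu^2$. This singles out the exponent $4$, which turns out to be critical for all methods.

**Corollary 1.** *Suppose all variances are at most a known $\nu^2$, with $\nu^2\ge\delta\log(ed)$. With probability at least $0.9$, Algorithm 1 achieves, for all $p$ at once,*

$$
\|\nabla f(\hat\theta)\|_p^4\le C_p\,\frac{L\Delta\nu^2}{N}\cdot
\begin{cases}
d^{4/p-1}, & 1\le p<4,\\
\log^2(ed), & p=4,\\
\log(ed), & 4<p\le\infty,
\end{cases}
$$

*where $C_p$ depends only on $p$. Up to this constant, the first line is optimal when (7) holds for $k=d$, and the third is optimal when (7) holds for $k=1$.* (Proof in §A.6)

For example, with $L=\Delta=\nu=1$, the two regimes include $d\le N\le cd^{4/3}$ and $\log(ed)\le N\le cd^{1/3}$, respectively.

For $p\ge2$, the bound (1) gives the factor $d$. The standard mini-batch analysis in a non-Euclidean norm (cf. Ghadimi et al., 2016) measures the noise in the same norm as the gradient. For Gaussian noise this gives $d^{2/p}$ at finite $p$, and $\log d$ at $p=\infty$. Corollary 1 improves on it by a power of $d$ for every $2<p<\infty$. At $p=4$, the factor drops from $\sqrt d$ to $\log^2d$.

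## 6 Conclusion

Exact variance adaptation shields each set of coordinates from the noise in the others. Rotation-equivariant methods cannot reproduce this effect. A thresholded method reproduces it up to the factor $\log(e\sigma^2/\sigma_A^2)$, and no method based on stochastic gradients avoids that factor.

Two smaller gaps remain. We do not know whether the lower-order term $\delta\ell_A$ in (6) needs its logarithm. At exactly $p=4$, our lower bound is $\log d$ and our upper bound is $\log^2d$. Algorithm 1 is designed for the analysis: it needs $L$, $\Delta$ and $\sigma$, its constants are large, and we have not tested it empirically.

---

# Supplementary Material

## A Mathematical Details

We use a standard form of Fano's inequality. For probability measures $P,Q$ and an event $E$,

$$
P(E)\log\frac1{Q(E)}\le\mathrm{KL}(P\|Q)+\log2. \tag{8}
$$

### A.1 Rotation-Equivariant Methods

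*Proof of Proposition 1.* The event in question implies $E=\{\langle u,\hat\theta\rangle\ge\frac12,\ \|\hat\theta\|\le\varrho+1\}$. By equivariance, $E$ has the same probability for all unit vectors $u$, so we may draw $u$ uniformly from the sphere.

Let $P$ be the joint law of $u$ and the run. Let $Q$ be the law when queries are instead answered from $\mathcal N(\theta,I)$. Then $\mathrm{KL}(P\|Q)\le N/2$. Under $Q$ the output is independent of $u$. The spherical cap bound $\mathbf P[u_1\ge t]\le e^{-dt^2/2}$ gives $Q(E)\le\exp(-d/(8(\varrho+1)^2))$. Now apply (8) and $8(N/2+\log2)\le10N$. ∎

### A.2 A Single Test

*Proof of Lemma 1.* Fix $i$, and write $\mu=\nabla_if(\theta)$ and $\tau=\sigma_i(\theta)/\sqrt b$. If $\tau=0$, then $h_i=\mu$ and we put $r_i=0$.

Otherwise let $\omega=\max_\pm|Y_i^\pm-\mu|$. If $\omega>t$, at least $q$ mini-batches deviate from $\mu$ by more than $t$. Since $\binom{10q}{q}\le28^q$, Chebyshev's inequality gives $\mathbf P[\omega>t]\le(28\tau^2/t^2)^q$. Hence

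$$
\mathbf E(\omega-24\tau)_+^2\le(24\tau)^2\Big(\frac{28}{576}\Big)^q\int_1^\infty2(x-1)x^{-2q}\,dx\le(24\tau)^2\,16^{-q}.
$$

In case (b), let $M$ be the event $\mu\notin[Y_i^-,Y_i^+]$. It requires $9q$ mini-batches to lie strictly on the same side of $\mu$. By symmetry, $\mathbf P[M]\le2\cdot28^q\,2^{-9q}\le2\cdot16^{-q}$. In case (a), let $M$ be empty. Set

$$
r_i:=(\omega-24\tau)_++24\tau\mathbf 1_M .
$$

Then $\mathbf Er_i^2\le6\cdot24^2\cdot16^{-q}\tau^2\le2^{12}\,16^{-q}\tau^2$. Summing over $i$ gives the moment bound.

We have $|\mu-h_i|\le\omega+\lambda_i\le r_i+48\tau$, which yields (5).

In both cases, $\mu$ is within $r_i$ of the interval in (3). Every $y$ in that interval satisfies $h_iy\ge h_i^2$. Therefore $\langle h,\nabla f(\theta)\rangle\ge\|h\|^2-\|h\|\|r\|$, and smoothness gives

$$
L\big(f(\theta)-f(\theta-h/L)\big)\ge\tfrac12\|h\|^2-\|h\|\|r\|\ge\tfrac14\|h\|^2-\|r\|^2. \qquad∎
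$$

### A.3 Convergence of Thresholded SVAG

*Proof of Theorem 1.* We first show that, with probability at least $0.9$,

$$
\|\nabla_Af(\hat\theta)\|\le2\sqrt{Sn_b}+\frac{48\sigma_A}{\sqrt b}\qquad\text{for all }A\text{ and all }b=1,2,4,\dots,B. \tag{9}
$$

Summing a geometric series gives $w_b\le10b(2q_b+2)\le3n_b$, and in particular $W\le160B$. An inadmissible $b$ thus has $Sn_b>SN/12=4L\Delta$. For such $b$, (9) holds at every point with $f-\inf f\le2\Delta$, because $\|\nabla f\|^2\le2L(f-\inf f)$. This settles the case in which no $b$ is admissible.

*Errors.* By Lemma 1 and $\sigma^2\le SB^2$, a test at batch size $b$ satisfies, conditionally on the past,

$$
\mathbf E\|r\|^2\le2^{-16}(b/B)^4\,SB^2/b\le2^{-16}Sb^2/B. \tag{10}
$$

Let $Z$ be the sum of $\|r\|^2$ over all tests. The values of $b$ over all tests sum to at most $N$. So $\mathbf EZ\le2^{-16}SN$ and $\mathbf P[Z>L\Delta]\le48\cdot2^{-16}$.

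Call a test *inaccurate* if $\|r\|^2>Sn_b$. By (10), this has conditional probability at most $2^{-16}b/B$. The number $X$ of inaccurate tests therefore has $\mathbf EX\le2^{-16}N/B$.

*Counting sweeps.* Suppose $Z\le L\Delta$. By (4), all iterates have $f-\inf f\le2\Delta$, and the tests that lead to a step satisfy

$$
\sum Sn_b\le\sum\|h\|^2\le8L\Delta .
$$

Sweeps that end in a step thus use at most $24L\Delta/S=N/2$ queries. The algorithm uses more than $N-W\ge3N/4$ queries in total. Each sweep without a step uses $W$, so the list has at least $N/(4W)$ entries.

Consequently, the probability that $Z\le L\Delta$ and the selected sweep contains an inaccurate test is at most $4W\,\mathbf EX/N\le640\cdot2^{-16}$. Outside these two failure events, every test in the selected sweep has $\|h\|,\|r\|\le\sqrt{Sn_b}$. Then (5) gives (9) for the admissible $b$ as well.

*Choosing $b$.* Fix $A$. Put $a^2=\sigma_A^2+\delta$, $\ell=\ell_A\ge1$ and $x=a/\sqrt{S\ell}$. Let $b$ be the largest power of two not exceeding $\max(1,x)$. Since $x^2\le B^2+1/48$, we have $b\le B$.

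If $B>1$, then $B<2\sigma/\sqrt S$, so $B/b\le4\sigma\sqrt\ell/a$ and $q_b\le9+\ell$. If $B=1$, then $q_b=7$. In either case $q_b\le10\ell$, and

$$
Sn_b\le100\big(S\ell+a\sqrt{S\ell}\big),\qquad \sigma_A^2/b\le2a\sqrt{S\ell}.
$$

Insert these in (9), and use $a\le\sigma_A+\sqrt\delta$ and $S=48\delta$. ∎

### A.4 The Hard Function

Fix $\eta=10^{-5}$, an integer $T\ge1$, and $R=5\sqrt T$. Let $K=\{v:|v|_k\le\eta/2\}$, and let $D(x)$ be the Euclidean distance from $x$ to this convex set.

Fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi=1$ on $(-\infty,1]$, $\chi=0$ on $[2,\infty)$ and $|\chi'|\le2$. Define

$$
s(z)=\int_0^z\chi(|y|/2)\,dy,\qquad \varphi(z)=2\eta\,s\Big(\frac z{2\eta}\Big).
$$

Both have derivatives in $[0,1]$. The function $s$ is the identity on $[-2,2]$, with $|s|\le4$ everywhere. The function $\varphi$ is the identity on $[-4\eta,4\eta]$, with $|\varphi|\le8\eta$ everywhere.

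For $0\le j\le T$, let

$$
\mathcal A_j=\{a\in\mathbb R^T:\ 1\ge a_1\ge\dots\ge a_j\ge0,\ \ a_i=0\text{ for }i>j\}.
$$

With the conventions $a_0=1$ and $a_{T+1}=0$, put

$$
\psi(a)=\eta\sum_{i=1}^T(2a_i+2a_i^2-a_{i-1}a_i),\qquad\text{so that}\qquad \partial_i\psi=\eta(2+4a_i-a_{i-1}-a_{i+1}).
$$

This function is $2\eta$-strongly convex, and it is non-negative on $\mathcal A_T$.

Given $u_1,\dots,u_T\in\mathcal U$, write $z_i=\langle u_i,x\rangle$, $p_j=\sum_{i\le j}u_i$ and $U_j=[u_1,\dots,u_j]$. Define

$$
\begin{aligned}
H_j(x)&=\max_{a\in\mathcal A_j}\Big\{\sum_ia_is(z_i)-\psi(a)\Big\},\\
V_j(x)&=2\eta\,\chi\big(10D(x-p_{j-1})\big)\,\varphi(z_j),\\
F_j(x)&=\tfrac12\|x\|^2-\chi\big(D(x)/R\big)H_j(x)-\sum_{i=1}^jV_i(x).
\end{aligned}
$$

The hard function is $F=F_T$. Note that $F_j$ depends only on $u_1,\dots,u_j$.

Let $a^j(x)$ be the unique maximizer in $H_j$. Then $0\le H_j\le4T$ and

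$$
\nabla H_j=\sum_ia_i^j\,s'(z_i)\,u_i,\qquad \nabla V_j=\pi_ju_j+v_j, \tag{11}
$$

where

$$
\pi_j=2\eta\,\chi\big(10D(x-p_{j-1})\big)\,\varphi'(z_j)\in[0,2\eta],\qquad \|v_j\|\le2\eta\cdot20\cdot8\eta=320\eta^2 .
$$

Both $\pi_j$ and $v_j$ vanish outside $G_{j-1}$, where

$$
G_j:=\{x:D(x-p_j)\le1/5\}.
$$

Call $U_j$ *incoherent* if $\|U_j^\top U_j-I\|_F\le\eta^2/\sqrt T$. If $U_T$ is incoherent, then so is every $U_j$. In that case $\|U_T\|_{\rm op}^2\le2$, and $|\langle u_i,U_Ty\rangle-y_i|\le\eta^2\|y\|_\infty$ for all $y\in\mathbb R^T$. It follows that

$$
x\in G_j\quad\Longrightarrow\quad D(x)\le R\ \text{ and }\ |z_i-\mathbf 1_{i\le j}|\le\tfrac14\ \text{ for all }i. \tag{12}
$$

In particular, the closed sets $G_0,\dots,G_T$ are then disjoint.

**Lemma 2.** *If $U_T$ is incoherent, then $F(0)-\inf F\le5T$, and $\nabla F$ is $L_0$-Lipschitz for a universal $L_0\ge1$.*

*Proof.* We have $F(0)=0$ and $F\ge-4T-16\eta^2$.

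By strong convexity of $\psi$, the maximizer $a^T$ is a $(2\eta)^{-1}$-Lipschitz function of $(s(z_i))_i$. Its entries lie in $[0,1]$. By (11), $\nabla H_T$ is therefore $O(1)$-Lipschitz and has norm at most $2\sqrt T$.

Since $K$ is convex, $D^2/2$ has a $1$-Lipschitz gradient of norm $D$. Writing $\chi(D/\varrho)$ as a smooth function of $D^2/\varrho^2$ shows that its gradient has norm at most $2/\varrho$ and is $O(\varrho^{-2})$-Lipschitz.

By the product rule, the middle term of $F$ has a gradient with Lipschitz constant $O(1+\sqrt T/R+T/R^2)=O(1)$. Each $\nabla V_j$ is also $O(1)$-Lipschitz. The $V_j$ have disjoint closed supports, so the same holds for their sum. ∎

**Lemma 3.** *If $U_T$ is incoherent and $|\nabla F(x)|_k\le\eta^2$, then $x\in G_T$.*

*Proof.* Since $\nabla F(x)\in K$,

$$
D(x)\le\|x-\nabla F(x)\|\le2\sqrt T+8T/R+3\eta<R .
$$

So the outer cutoff equals $1$ near $x$. With $a=a^T(x)$, (11) gives

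$$
x=\nabla F(x)+\sum_i\big(a_is'(z_i)+\pi_i\big)u_i+v, \tag{13}
$$

where $\|v\|\le320\eta^2$ and at most one $\pi_i$ is non-zero. Taking the inner product with $u_i$ yields $|z_i-a_is'(z_i)-\pi_i|\le323\eta^2$. Hence $|z_i|\le2$, so $s(z_i)=z_i$, $s'(z_i)=1$, and

$$
|z_i-a_i-\pi_i|\le\eta/100\qquad\text{for all }i. \tag{14}
$$

Let $m$ be the number of entries of $a$ that equal $1$. If $m=T$, then (13) gives $D(x-p_T)\le3\eta$, as required. Suppose that $m<T$.

Increasing $a_{m+1}$ is feasible, so optimality gives $z_{m+1}\le\partial_{m+1}\psi\le\eta(1+4a_{m+1})$. Together with (14), this implies

$$
a_{m+1}+\pi_{m+1}\le1.02\,\eta. \tag{15}
$$

Next we show that $a_i=0$ for $i\ge m+2$. Otherwise, let $l\ge m+2$ be the last index with $a_l>0$. By monotonicity, $a_l\le a_{l-1}\le1.02\eta$. Decreasing $a_l$ is feasible, so

$$
z_l\ge\partial_l\psi\ge\eta(2-a_{l-1})\ge1.99\,\eta .
$$

By (14), this forces $\pi_l>0$. Thus $x\in G_{l-1}$, and $z_{l-1}\ge3/4$ by (12). But (14) gives $z_{l-1}\le4\eta$, a contradiction.

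We now have $\sum_ia_iu_i=p_m+a_{m+1}u_{m+1}$. By (13) and (15), $D(x-p_m)\le4\eta<1/10$. By (14) and (15), $|z_{m+1}|\le2\eta$. The definition of $\pi_{m+1}$ then gives $\pi_{m+1}=2\eta$, which contradicts (15). ∎

**Lemma 4.**

1. *If $z_i<\eta$ for all $i>j$, then $H_T$ and $H_j$ have the same value and gradient at $x$.*
2. *If $U_{j-1}$ is incoherent, then $\|\nabla F_j(x)-\nabla F_{j-1}(x)\|\le C_1$ for all $x$ and all $u_j\in\mathcal U$, with a universal $C_1\ge1$.*

*Proof.* For the first claim, let $l$ be the last index with $a_l^T>0$, if there is one. Optimality gives $s(z_l)\ge\partial_l\psi\ge\eta$, so $z_l\ge\eta$ and $l\le j$. Hence $a^T=a^j$.

For the second, setting the $j$-th entry of $a^j$ to zero does not increase $\psi$, and it lowers the linear term by at most $4$. So $0\le H_j-H_{j-1}\le4$. Strong concavity of the maximized function gives $\eta\|a^j-a^{j-1}\|^2\le4$. Since $\|U_j\|_{\rm op}\le2$, (11) yields

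$$
\|\nabla F_j-\nabla F_{j-1}\|\le4/\sqrt\eta+8/R+3\eta. \qquad∎
$$

### A.5 The Cost of Following the Chain

Draw $u_1,\dots,u_T$ independently and uniformly from $\mathcal U$. For uniform $u\in\mathcal U$, fixed $y$ and $t>0$,

$$
\mathbf P[\langle u,y\rangle\ge t]\le\min\Big\{\frac{\|y\|^2}{dt^2},\ \exp\Big(-\frac{kt^2}{2\|y\|^2}\Big)\Big\}. \tag{16}
$$

The first bound follows from $\mathbf E[uu^\top]=I/d$. The second is Hoeffding's inequality, applied conditionally on the support of $u$.

For $u'\in\mathcal U$, define $\Lambda$ by $e^{-\Lambda}=\mathbf P[\langle u,u'\rangle\ge1/2]$. By symmetry, it does not depend on $u'$. By (16), $\Lambda\ge\log(d/4)$ and $\Lambda\ge k/8$. The event also requires the supports to share at least $k/2$ coordinates, so $e^{-\Lambda}\le2^k(k/d)^{k/2}$. Combining the last two bounds gives

$$
k\log(ed/k)=k\log\frac d{4k}+k\log(4e)\le22\Lambda. \tag{17}
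$$

**Lemma 5.** *There are universal $c_1,C_2>0$ with the following property. Let $T\ge200$, $d\ge C_2(T+\zeta^2)^6$ and $1\le N\le c_1T\zeta^2k\log(ed/k)$. Run any method for $N$ queries, answered from $\mathcal N(\nabla F(x),\zeta^2I)$. With probability at least $3/4$, $U_T$ is incoherent and the output is not in $G_T$.*

*Proof.* Condition on the method's internal randomness. Treat its output as query $x_{N+1}$, and let it repeat that query forever.

*A simulated run.* Keep a counter $j$, initially $1$. On query $x_t$, increase the counter by one if $x_t\in G_j$. Stop if it now exceeds $T$. Otherwise answer with $\nabla F_j(x_t)$, for the updated $j$, plus the same noise as in the real run.

Let $\tau_j$ be the number of answers given with counter value $j$, and put $\tau_j=\infty$ if that value is never reached. While the counter is at most $j$, the simulation has used only $u_1,\dots,u_j$. Given these vectors and the history, the remaining vectors are still independent and uniform.

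*The two runs agree.* Say that an *accident* occurs at time $t\le N+1$ if $D(x_t)\le2R$ and $\langle u_i,x_t\rangle\ge\eta$ for some $i$ larger than the counter value before that query.

Suppose that $U_T$ is incoherent and no accident occurs. Let $j$ be the updated counter at time $t\le N+1$. By (12) and the update rule, $x_t\notin G_i$ for all $i\ge j$, so $\nabla V_i(x_t)=0$ for $i>j$. If $D(x_t)>2R$, the outer cutoff vanishes near $x_t$. Otherwise Lemma 4(1) applies. In both cases, $\nabla F_j(x_t)=\nabla F(x_t)$.

Up to time $N+1$, the two runs therefore agree until the simulation stops. Moreover, a query in $G_T$ is possible only when the counter equals $T$. So an output in $G_T$ implies

$$
\tau_1+\dots+\tau_T\le N. \tag{18}
$$

*Accidents and coherence are unlikely.* Markov's inequality shows that $U_T$ fails to be incoherent with probability at most $T^3/(\eta^4d)$.

Let $y_t$ be $x_t$ minus its projection onto $K$. An accident requires $\|y_t\|\le10\sqrt T$ and $\langle u_i,y_t\rangle\ge\eta/2$. By (16), the probability of any accident is at most

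$$
(N+1)\,T\,\min\Big\{\frac{400T}{\eta^2d},\ \exp\Big(-\frac{\eta^2k}{800T}\Big)\Big\}.
$$

We may assume $T,\zeta^2\le d^{1/6}$. If $k\ge1600\eta^{-2}T\log d$, the second bound and $k\log(ed/k)\le d$ make this $O(d^{-1/2})$. For smaller $k$, the first bound makes it $O(d^{-1/6}\log^2d)$. For large $C_2$, the two failure probabilities sum to at most $1/8$.

*Each stage is slow.* Let $j\ge2$. Condition on $u_1,\dots,u_{j-1}$ and on the history up to the query $x_t$ that raises the counter to $j$. Suppose that $U_{j-1}$ is incoherent. Put

$$
n=\lfloor\zeta^2\Lambda/(4C_1^2)\rfloor .
$$

We claim that $\tau_j>n$ with conditional probability at least $1/2$. This is clear if $n=0$.

Otherwise, let $P$ be the joint law of $u_j$ and the next $n$ answers when all of them use $\nabla F_j$. Let $Q$ be the law when all of them use $\nabla F_{j-1}$. By Lemma 4(2) and the chain rule,

$$
\mathrm{KL}(P\|Q)\le nC_1^2/(2\zeta^2)\le\Lambda/8 .
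$$

Let $E$ be the event that one of $x_{t+1},\dots,x_{t+n}$ lies in $G_j$. Then $P(E)$ is the conditional probability that $\tau_j\le n$.

If a fixed $x$ lies in $G_j$ for two values $u,u'$ of $u_j$, then $|u-u'|_k\le2/5+\eta$, and hence $\langle u,u'\rangle\ge1/2$. Under $Q$ the queries are independent of $u_j$, so $Q(E)\le ne^{-\Lambda}$.

Since $\zeta^2\le d^{1/6}\le(4e^\Lambda)^{1/6}$, we have $n\le e^{\Lambda/2}$. For large $C_2$, we also have $\Lambda\ge8\log2$. Now (8) gives

$$
P(E)\le\frac{\Lambda/8+\log2}{\Lambda/2}\le\frac12,
$$

which proves the claim.

*Summing the stages.* For $j=2,\dots,T$, consider the event that $\tau_j>n$ or $U_{j-1}$ is not incoherent. Each has probability at least $1/2$ given the outcomes of the earlier ones. Their number thus stochastically dominates a $\mathrm{Bin}(T-1,1/2)$ variable, and is at least $T/4$ with probability at least $7/8$.

If this happens and $U_T$ is incoherent, then (17) gives

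$$
\sum_j\tau_j\ge\frac T4(n+1)\ge\frac{T\zeta^2k\log(ed/k)}{352\,C_1^2}>N
$$

for $c_1=1/(400C_1^2)$. This rules out (18). ∎

*Proof of Theorem 2.* For a small universal $c_2>0$, set

$$
\lambda=c_2\varepsilon,\qquad T=\Big\lfloor\frac{L\Delta}{5L_0\lambda^2}\Big\rfloor,\qquad \zeta=\frac\nu\lambda,\qquad f(\theta)=\frac{L_0\lambda^2}{L}\,F\Big(\frac{L\theta}{L_0\lambda}\Big).
$$

For incoherent $U_T$, Lemma 2 shows that $\nabla f$ is $L$-Lipschitz and that $f(0)-\inf f\le\Delta$. Since $\nabla f=\lambda\nabla F$ at corresponding points, a query to $f$ is a query to $F$ with noise level $\zeta$.

We check the hypotheses of Lemma 5. For small $c_2$, the first condition in (7) gives $T\ge200$, and

$$
T\zeta^2k\log(ed/k)\ge\frac{L\Delta\,\nu^2k\log(ed/k)}{10L_0c_2^4\,\varepsilon^4}=\frac N{10L_0c_2^4}\ge\frac N{c_1}.
$$

The second condition in (7), with $C=C_2c_2^{-12}$, gives $d\ge C_2(T+\zeta^2)^6$.

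By Lemma 5 and averaging, there is a fixed incoherent $U_T$ for which the rescaled output misses $G_T$ with probability at least $3/4$. By Lemma 3, we then have $|\nabla f(\hat\theta)|_k>\eta^2c_2\,\varepsilon$. ∎

### A.6 Connection to $\ell_p$-Stationarity

*Proof of Corollary 1.* Apply Theorem 1 in case (a), with $\sigma_i=\nu$ and $\sigma^2=d\nu^2$. Let $y_1\ge\dots\ge y_d$ be the sorted magnitudes of the entries of $\nabla f(\hat\theta)$. Let $A$ index the $k$ largest.

Then $\ell_A\lesssim\log(ed/k)$. Since $\delta\log(ed)\le\nu^2$, (6) gives $ky_k^2\lesssim\nu\sqrt{\delta k\log(ed/k)}$. That is,

$$
y_k^4\lesssim\delta\nu^2\,\frac{\log(ed/k)}k\qquad\text{for all }k.
$$

The case $p=\infty$ is $k=1$. For finite $p$, up to constants depending on $p$, the sum $\sum_{k\le d}(\log(ed/k)/k)^{p/4}$ is at most $d^{1-p/4}$ if $p<4$, at most $\log^2(ed)$ if $p=4$, and at most $\log^{p/4}(ed)$ if $p>4$. This proves the upper bounds.

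For the lower bounds, Hölder's inequality gives $\|v\|_p\ge k^{1/p-1/2}|v|_k$. On the function from Theorem 2, we thus have

$$
\|\nabla f(\hat\theta)\|_p^4\gtrsim\delta\nu^2\,k^{4/p-1}\log(ed/k)
$$

with probability at least $3/4$. Take $k=d$ for $p<4$, and $k=1$ for $p\ge4$. ∎
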